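\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dif}{\,\mathrm{d}}

\begin{document}

\title{On the Kullback-Leibler Divergence Between Log-Concave and Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Kullback-Leibler (KL) divergence between Gaussians is approximately symmetric and obeys a relaxed triangle inequality, with bounds that do not involve the dimension. We prove bounds of this kind for the divergence between an arbitrary log-concave distribution $P$ on $\R^n$ and the class of product distributions. Let $TC(P)$ be the total correlation of $P$, that is, the least value of $KL(P\|Q)$ over product distributions $Q$. First, if some product distribution $Q$ has $KL(Q\|P)\le\varepsilon$, then $TC(P)\le e^{C\varepsilon}-1$. This is optimal up to the absolute constant $C$. Second, Pinsker's inequality can be reversed: $\min\{1,TC(P)\}$ equals, up to absolute factors, the squared Hellinger distance from $P$ to the product distributions. Third, if $P$ and $Q$ are log-concave, their KL divergence in either direction is at most $\varepsilon_1$, and $TC(Q)\le\varepsilon_2$, then $TC(P)\le Ce^{C\varepsilon_1}(\varepsilon_1+\varepsilon_2)$. No bound depends on $n$, and we assume no smoothness, no strong convexity and nothing about supports. The Gaussian inequalities follow, up to constants, as a limiting case. Finally, we apply the theorems to anomaly detection with flow-based models, to mean-field variational inference, and to a dichotomy for log-concave measures in infinite dimension.
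\end{abstract}}

\maketitle

\section{Introduction}\label{sec:intro}

A divergence measures how badly one probability distribution describes another. The one most used in statistics and machine learning is the Kullback-Leibler (KL) divergence, defined for distributions $P,Q$ with densities $p,q$ by
\[
KL(P\|Q)=\int p(x)\log\frac{p(x)}{q(x)}\dif x .
\]
It is neither symmetric nor subject to a triangle inequality. It can also be enormous for two distributions that share almost all of their mass. Consequently, a bound in the direction that an algorithm optimizes says nothing in general about the other direction, and a large divergence does not show that two distributions are easy to tell apart.

Zhang \textit{et al.} \cite{zhang} showed that Gaussians behave much better. If $KL(\N_2\|\N_1)\le\varepsilon$, then
\begin{equation}\label{eq:gauss}
KL(\N_1\|\N_2)\le\tfrac12(w-1-\log w),\qquad w=\frac{1}{-W_0(-e^{-(1+2\varepsilon)})},
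\end{equation}
where $W_0$ is the principal branch of the Lambert function. They also bounded $KL(\N_1\|\N_3)$ in terms of $KL(\N_1\|\N_2)$ and $KL(\N_2\|\N_3)$, and Xiao \textit{et al.} \cite{xiao} found the best such bound. None of these bounds involves the dimension. All of them come from the closed form of the Gaussian divergence.

The purpose of \cite{zhang} was to explain why a flow-based model does not generate out-of-distribution (OOD) data. The explanation is that latent representations of such data are far from the prior in KL divergence, and in particular that their coordinates are strongly dependent. This argument needs two things: that KL divergence behaves like a squared distance, and that a large divergence forces a small overlap. Both hold for Gaussians. Real representations are at best close to Gaussian, so it is important to know which feature of the Gaussian is responsible.

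We show that log-concavity is enough. A distribution is \emph{log-concave} if its density is $e^{-V}$ with $V:\R^n\to(-\infty,\infty]$ convex. Examples are Gaussians, uniform distributions on convex bodies, and the posteriors of logistic or linear regression under Gaussian, Laplace or convex-constraint priors. A \emph{product distribution} is one with independent coordinates. If $P$ has marginals $P_1,\dots,P_n$ and $P^\otimes=P_1\otimes\dots\otimes P_n$, its \emph{total correlation} is
\[
TC(P)=KL(P\|P^\otimes)=\min_{Q\ \mathrm{product}}KL(P\|Q).
\]
We call $KL(P\|Q)$ the forward and $KL(Q\|P)$ the reverse divergence. Mean-field variational inference \cite{blei} minimizes the reverse divergence over the same class. We study three problems for log-concave $P$.
\begin{enumerate}
\item If a product distribution $Q$ has $KL(Q\|P)\le\varepsilon$, how large can $TC(P)$ be?
\item If $TC(P)\ge M$, must $P$ be statistically distinguishable from product distributions?
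\item If $P$ is close to a log-concave $Q$, and $Q$ is close to a product distribution, how large can $TC(P)$ be?
\end{enumerate}
No closed form is available here, and likelihood ratios may be unbounded or infinite. As far as we know, no dimension-free answer to any of the three problems has been published.

\textbf{Contributions.} Below, $C$ is an absolute constant and $P$ is any log-concave distribution in any dimension.
\begin{enumerate}
\item If $Q$ is a product distribution and $KL(Q\|P)\le\varepsilon$, then $TC(P)\le e^{C\varepsilon}-1$. The same bound holds for the sum of the squared Hellinger errors of all $n$ marginals (Theorem \ref{thm:sym}). Only the value of $C$ can be improved.
\item The squared Hellinger distance from $P$ to the product distributions is of order $\min\{1,TC(P)\}$. The overlap of $P$ with every log-concave product distribution is at most $(1+TC(P))^{-1/C}$ (Theorem \ref{thm:pinsker}).
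\item Total correlation satisfies a relaxed triangle inequality on the class of log-concave distributions (Theorem \ref{thm:triangle}). It implies the Gaussian triangle inequality, up to constants, with two of the three Gaussians replaced by arbitrary log-concave distributions (Theorem \ref{thm:gaussian}).
\item We deduce a separation guarantee for flow-based models, a guarantee for mean-field inference, and an analogue of H\'ajek's Gaussian dichotomy for log-concave measures.
\end{enumerate}
We have not optimized the constants, and the values given by our proofs are large.

Section \ref{sec:lemmas} sets up the one-dimensional tools. Section \ref{sec:bounds} answers the first two problems and Section \ref{sec:triangle} the third. Applications, related work and conclusions are in Sections \ref{sec:app}, \ref{sec:related} and \ref{sec:conclusion}.

\section{Lemmas and Notations}\label{sec:lemmas}

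All distributions on $\R^n$ are assumed to have densities, and on $\R$ we identify a distribution with its density. We write $A\lesssim A'$ for $A\le CA'$ with an absolute constant $C$, whose value may change from line to line. Table \ref{tab} collects the notation.

The squared Hellinger distance and the Bhattacharyya distance are
\[
H^2(P,Q)=\int(\sqrt p-\sqrt q)^2,\qquad B(P,Q)=-\log\int\sqrt{pq}.
\]
Recall that $H$ is a metric, that $H^2$ is jointly convex and subadditive over products, and that
\begin{equation}\label{eq:HB}
H^2(P,Q)\le 2B(P,Q)\le KL(P\|Q),\qquad B(P,Q)\le H^2(P,Q)\ \text{ if }H^2(P,Q)\le1 .
\end{equation}
Since $p\le2q+2(\sqrt p-\sqrt q)^2$, every function $\varphi$ with values in $[0,t]$ satisfies
\begin{equation}\label{eq:change}
\E_P\varphi\le2\E_Q\varphi+2tH^2(P,Q).
\end{equation}
The distribution $\mu$ with density proportional to $\sqrt{pq}$ satisfies
\begin{equation}\label{eq:geo}
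KL(\mu\|P)+KL(\mu\|Q)=2B(P,Q).
\end{equation}
Let $P_j^x$ be the conditional law under $P$ of the $j$-th coordinate, given that the earlier coordinates equal $x_{<j}=(x_1,\dots,x_{j-1})$. The chain rule reads
\begin{equation}\label{eq:chain}
KL(\mu\|P)=\E_{x\sim\mu}\sum_{j=1}^nKL(\mu_j^x\|P_j^x).
\end{equation}

We use two classical theorems. Let $\lambda(\tau)=\frac12e^{-|\tau|}$ and let $\Lambda$ be its distribution function, so that $\lambda=\min\{\Lambda,1-\Lambda\}$.

\begin{proposition}[Pr\'ekopa \cite{prekopa}]\label{prop:prekopa}
If $u(x,y)$ is log-concave, so is $x\mapsto\int u(x,y)\dif y$. In particular, if $P$ is log-concave, so are $P_j$ and $P_j^x$.
\end{proposition}

\begin{proposition}[Talagrand \cite{talagrand}]\label{prop:talagrand}
If $\sigma$ is the increasing map that carries $\lambda$ to a density $\nu$ on $\R$, then
\[
\int\min\{|\sigma(\tau)-\tau|,|\sigma(\tau)-\tau|^2\}\lambda(\tau)\dif\tau\lesssim KL(\nu\|\lambda).
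\]
\end{proposition}

Our main tool is a divergence that compares quantile functions. For a density $a$ on $\R$ with distribution function $F_a$, let $T_a=F_a^{-1}\circ\Lambda$. This map is strictly increasing and carries $\lambda$ to $a$. Differentiating $F_a\circ T_a=\Lambda$ gives
\begin{equation}\label{eq:jac}
a(T_a(\tau))\,T_a'(\tau)=\lambda(\tau)\quad\text{for almost every }\tau .
\end{equation}
So $z_a(\tau)=(T_a(\tau),T_a'(\tau))$ is a point of the half-plane $\R\times(0,\infty)$. Let $d$ be the hyperbolic distance there, with length element $\sqrt{\mathrm{d}u^2+\mathrm{d}s^2}/s$, and let $\psi(t)=2\log\cosh(t/2)$. For $z=(u,s)$, $z'=(u',s')$ and $d=d(z,z')$, the standard formula for $d$ gives
\begin{gather}
\psi(d)=\log\frac{(u-u')^2+(s+s')^2}{4ss'},\label{eq:formula}\\
|\log(s'/s)|\le d\ \ (\text{with equality if }u=u'),\qquad |u-u'|\le s(e^d-1).\label{eq:hyp}
\end{gather}
For $t\ge0$ we have $\frac15\min\{t,t^2\}\le\psi(t)\le\min\{t,t^2\}$ and $\psi(t)\ge t-2$.

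\begin{definition}[Quantile divergence]
For densities $a,b$ on $\R$, let
\[
D(a,b)=\int\psi\big(d(z_a(\tau),z_b(\tau))\big)\lambda(\tau)\dif\tau\in[0,\infty].
\]
\end{definition}

The first lemma gives the geometry of $D$. Part (b) is the reason for the definition. It says that if $a$ is close to the midpoint of $a$ and $b$, then $a$ is close to $b$, up to a Jacobian term.

\begin{lemma}\label{lem:geometry}
Let $a,b$ be densities on $\R$.
\begin{enumerate}[(a)]
\item $D$ is symmetric and $\sqrt D$ satisfies the triangle inequality.
\item There is a density $m$ with $T_m=(T_a+T_b)/2$, and
\[
D(a,b)\le9D(a,m)+2J(a,b),\qquad J(a,b)=\int\log\frac{T_m'}{\sqrt{T_a'T_b'}}\,\lambda\dif\tau\ge0 .
\]
\item If $a$ is log-concave, then on the interior of its support $a/F_a$ is nonincreasing, $a/(1-F_a)$ is nondecreasing, and $a\ge\|a\|_\infty\min\{F_a,1-F_a\}$.
\item If $a$ is log-concave, then $\log T_a'$ is $2$-Lipschitz, $z_a$ is $3$-Lipschitz for $d$, and $\|a\|_\infty T_a'(0)\le1$. In particular, $D$ is finite on pairs of log-concave densities.
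\end{enumerate}
\end{lemma}

The second lemma compares $D$ with the usual divergences.

\begin{lemma}\label{lem:compare}
Let $a$ be a log-concave density on $\R$.
\begin{enumerate}[(a)]
\item $D(m,a)\lesssim KL(m\|a)$ for every density $m$.
\item $H^2(a,b)\lesssim D(a,b)$ for every log-concave density $b$.
\item If $r$ is a random log-concave density whose mean $f=\E r$ is bounded, then
\[
\E\Big(\log\frac{\|r\|_\infty}{\|f\|_\infty}-23\Big)_+\le3\,\E D(r,a).
\]
\end{enumerate}
\end{lemma}

The two lemmas are proved in Appendices \ref{app:geometry} and \ref{app:compare}.

\begin{table}[ht]
\centering
\caption{Notations.}\label{tab}
\begin{tabular}{ll}
\toprule
$P_j$, $P_j^x$ & law of the $j$-th coordinate, and its conditional law given $x_{<j}$\\
$P^\otimes$, $TC(P)$ & product of the marginals, and $KL(P\|P^\otimes)$\\
$H^2$, $B$ & squared Hellinger distance, Bhattacharyya distance\\
$\lambda$, $T_a$ & density $\frac12e^{-|\tau|}$, and the increasing map from $\lambda$ to $a$\\
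$D(a,b)$ & quantile divergence\\
$G_P(x)$, $\G(P)$ & $\sum_jD(P_j^x,R_j)$ and its mean under $P$, see \eqref{eq:G}\\
\bottomrule
\end{tabular}
\end{table}

\section{Bounds of Forward and Reverse KL Divergence}\label{sec:bounds}

\subsection{Upper Bound of Forward KL Divergence}

\begin{theorem}\label{thm:sym}
There is an absolute constant $C$ with the following property. If $P$ is a log-concave distribution on $\R^n$ and $Q$ is any product distribution with $KL(Q\|P)\le\varepsilon$, then
\[
KL(P\|P^\otimes)+\sum_{j=1}^nH^2(P_j,Q_j)\le e^{C\varepsilon}-1 .
\]
\end{theorem}

\noindent\textbf{Overview of proof of Theorem \ref{thm:sym}.}
Fix a log-concave product distribution $R=R_1\otimes\dots\otimes R_n$. For log-concave $P$ define
\begin{equation}\label{eq:G}
G_P(x)=\sum_{j=1}^nD(P_j^x,R_j),\qquad\G(P)=\E_PG_P ,
\end{equation}
with $G_P=0$ on the $P$-null set where some conditional law is undefined. No constant below depends on $R$. By Lemma \ref{lem:compare}(a) and the chain rule,
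\begin{equation}\label{eq:GleKL}
\G(P)\lesssim KL(P\|R).
\end{equation}
The proof has four steps.
\begin{enumerate}
\item \textit{One coordinate.} We show $TC(P)\lesssim\G(P)$ (Lemma \ref{lem:one}). A single conditional law can be close to the marginal in $D$ and far from it in KL divergence. Pr\'ekopa's theorem shows that such conditional laws contribute little on average.
\item \textit{Removing the dimension.} We show that $G_P$ has rapidly decaying tails (Lemma \ref{lem:tail}). To do so, we join points where $G_P$ is small to points where it is large, in such a way that all $n$ conditional quantile functions move almost linearly. Many of the midpoints are typical, and extrapolating through them bounds $G_P$ at the far end.
\item \textit{Changing the distribution.} Overlap with another distribution controls $G_P$ on most of the space, and Step 2 turns this into control of its mean. A chain of log-concave distributions handles small overlaps (Lemma \ref{lem:stable}).
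\item \textit{Choosing $R$.} One sweep of coordinate minimization turns $Q$ into a log-concave product.
\end{enumerate}

\begin{lemma}\label{lem:one}
Let $(X,Y)\in\R\times\R^m$ have a log-concave density $p$. Let $f$ be the density of $X$ and $r_y$ its conditional density given $Y=y$. For every log-concave density $a$ on $\R$,
\[
\E\,KL(r_Y\|f)+H^2(f,a)\lesssim\E\,D(r_Y,a).
\]
Consequently, for every log-concave $P$,
\begin{equation}\label{eq:TCleG}
TC(P)+\sum_{j=1}^nH^2(P_j,R_j)\lesssim\G(P).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta=\E D(r_Y,a)$ and $h(y)=H^2(r_y,f)$. By convexity and Lemma \ref{lem:compare}(b), $H^2(f,a)\le\E H^2(r_Y,a)\lesssim\Delta$. Hence also $\bar h:=\E h(Y)\lesssim\Delta$. It remains to bound $\E KL(r_Y\|f)$.

\textbf{Step 1: cutting the right tail.} Let $\theta=1/16$ and $x_0=-\infty$, and define $x_k$ for $k\ge1$ by $\int_{x_k}^\infty f=\theta^k$. Let $S_k(y)=\int_{x_k}^\infty r_y$, so that $S_0=1$ and $\E S_k(Y)=\theta^k$. For a given $y$, call the index $k\ge0$
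\[
\text{\emph{heavy} if }S_k>2\theta^k,\qquad\text{\emph{slow} if }S_{k+1}>S_k/8,\qquad\text{\emph{flat} if }S_{k+1}>S_k/2 .
\]
The triangle inequality in $L^2(x_k,\infty)$ gives $|\sqrt{S_k}-\theta^{k/2}|\le\sqrt h$ for every $k$. If $k$ is heavy, then $(1-2^{-1/2})\sqrt{S_k}\le\sqrt h$. If $k$ is slow, then
\[
\sqrt{S_k/8}<\sqrt{S_{k+1}}\le\tfrac14\theta^{k/2}+\sqrt h\le\tfrac14\sqrt{S_k}+\tfrac54\sqrt h .
\]
In both cases
\begin{equation}\label{eq:single}
S_k(y)\le150\,h(y).
\end{equation}
If $k$ is not flat, every later $S_{k'}$ is at most $S_k/2$. Summing a geometric series,
\begin{equation}\label{eq:nonflat}
\sum_{k\text{ heavy or slow, but not flat}}S_k(y)\le300\,h(y).
\end{equation}

\textbf{Step 2: flat indices.} These cannot be controlled for each $y$, so we average. Let
\[
\alpha_k=\E[S_k(Y);\ k\text{ flat}],\qquad\gamma_k=\E[S_k(Y);\ k\text{ slow but not flat}].
\]
We claim that for each $k$,
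\begin{equation}\label{eq:alt}
\alpha_k\le2\gamma_k\qquad\text{or}\qquad\alpha_k+\gamma_k>\theta^{k+1}/4 .
\end{equation}
The functions $\varphi_k(y)=\int_{x_k}^\infty p(x,y)\dif x$ are log-concave. So $\min\{\varphi_{k+1}(y),e^t\varphi_k(y)\}$ is log-concave in $(t,y)$. By Proposition \ref{prop:prekopa}, the function
\[
N(s)=\int\min\{\varphi_{k+1},s\varphi_k\}\dif y=\E\min\{S_{k+1}(Y),sS_k(Y)\}
\]
is log-concave in $\log s$. Thus $N(\frac18)N(\frac12)\le N(\frac14)^2$, that is,
\[
N(\tfrac18)\big[N(\tfrac12)-N(\tfrac14)\big]\le N(\tfrac14)\big[N(\tfrac14)-N(\tfrac18)\big].
\]
Directly from the definitions,
\[
N(\tfrac12)-N(\tfrac14)\ge\frac{\alpha_k}4,\quad N(\tfrac14)-N(\tfrac18)\le\frac{\alpha_k+\gamma_k}8,\quad N(\tfrac14)\le\theta^{k+1},\quad N(\tfrac18)\ge\theta^{k+1}-(\alpha_k+\gamma_k).
\]
If $\alpha_k+\gamma_k\le\theta^{k+1}/4$, these give $\frac3{16}\alpha_k\le\frac18(\alpha_k+\gamma_k)$, which is $\alpha_k\le2\gamma_k$. This proves \eqref{eq:alt}.

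By \eqref{eq:nonflat}, $\sum_k\gamma_k\le300\bar h$. If $k$ satisfies the second alternative in \eqref{eq:alt}, then $\theta^{k+1}/4<150\bar h$ by \eqref{eq:single}. Since $\alpha_k\le\theta^k$, the sum of $\alpha_k$ over these $k$ is at most a geometric series whose first term is $\lesssim\bar h$. Therefore $\sum_k\alpha_k\lesssim\bar h$, and with \eqref{eq:nonflat} we get
\begin{equation}\label{eq:heavy}
\E\sum_{k\text{ heavy}}S_k(Y)\lesssim\bar h .
\end{equation}

\textbf{Step 3: the likelihood ratio.} Fix $y$ and write $r=r_y$ and $\rho=\|r\|_\infty/\|f\|_\infty$. Let $W_k=S_k/\theta^k$ for $k\ge0$ and $W_{-1}=1$. Let $x\in[x_k,x_{k+1})$ be to the right of the median of $f$ and in the interior of the support of $r$. We claim that
\begin{equation}\label{eq:ratio}
r(x)/f(x)\le2\theta^{-2}\max\{1,\rho\}\,W_{k-1}.
\end{equation}
By Lemma \ref{lem:geometry}(c), $f(x)\ge\theta^{k+1}\|f\|_\infty$, so $r(x)/f(x)\le\rho\,\theta^{-k-1}$. This proves \eqref{eq:ratio} when $k=0$ or $S_{k-1}>1/2$.

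Otherwise $k\ge2$ and $F_r\ge1/2$ on the interval $(x_{k-1},x_k)$, whose length we call $\ell$. Since $r/F_r$ is nonincreasing, $r\ge r(x)/2$ on this interval, so $r(x)\le2S_{k-1}/\ell$. The nondecreasing function $f/(1-F_f)$ has integral $\log16>1$ over the same interval, so $f(x)\ge\theta^{k+1}/\ell$. This proves \eqref{eq:ratio} in the remaining case.

Let $\kappa(x)$ be the number of heavy indices $i$ with $x_i\le x$. The index $0$ is not heavy, $W_i\le2$ when $i$ is not heavy, and $W_{i+1}\le W_i/\theta$. Hence $W_{k-1}\le2\theta^{-\kappa(x)}$. As $\log(4\theta^{-2})<7$ and $\log(1/\theta)<3$, inequality \eqref{eq:ratio} gives
\[
\Big(\log\frac{r(x)}{f(x)}-30\Big)_+\le(\log\rho-23)_++3\kappa(x).
\]
Moreover $\int\kappa\,r=\sum_{i\text{ heavy}}S_i$. We integrate against $r$ to the right of the median of $f$ and average over $y$, using \eqref{eq:heavy} and Lemma \ref{lem:compare}(c). The left half is treated by applying Steps 1 to 3 to $(-X,Y)$, which has the same $h$ and $\rho$. The result is
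\[
\E\int r_Y\Big(\log\frac{r_Y}f-30\Big)_+\lesssim\Delta .
\]

\textbf{Step 4: conclusion.} For all $w\ge0$ and a suitable absolute $C$,
\[
w\log w-w+1\le C(\sqrt w-1)^2+w(\log w-30)_+ .
\]
Take $w=r_y/f$, integrate against $f$, and average over $y$. This gives $\E KL(r_Y\|f)\lesssim\bar h+\Delta\lesssim\Delta$.

For \eqref{eq:TCleG}, apply what we have proved to each pair $(X_j,X_{<j})$ with $a=R_j$, and sum using the chain rule. For $j=1$ only Lemma \ref{lem:compare}(b) is needed.
\end{proof}

The next lemma is where the dimension disappears. It is modelled on Borell's lemma for seminorms \cite{borell} and uses Knothe's coupling \cite{knothe}. The function $G_P$ need not be convex, and Lemma \ref{lem:geometry}(b) takes the place of the homogeneity of a seminorm.

\begin{lemma}\label{lem:tail}
There is an absolute constant $K\ge2$ with the following property. If $P$ is log-concave, $t\ge1$ and $P(G_P>t)\le1/64$, then
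\begin{equation}\label{eq:tail}
P(G_P>K^it)\le2^{1-2^i}P(G_P>t)\qquad(i=0,1,2,\dots).
\end{equation}
Consequently $\G(P)\lesssim\E_P\min\{G_P,t\}$.
\end{lemma}

\begin{proof}
Write $G=G_P$. We first prove the following claim, with an absolute constant $K_0\ge1$.

\smallskip
\noindent\textit{Claim.} Let $1\le t\le t'$, $0<\eta\le1/64$ and $P(G>t)\le\eta$. If $\beta=P(G>t')$ satisfies $\beta\ge32\eta^2$, then $t'<K_0(t+\log(\eta/\beta))$.
\smallskip

\textbf{Step 1: two reweightings of $P$.} Let $A=\{G\le t\}$ and $E=\{G>t'\}$. Put $\omega=32\eta^2/\beta$ and $L=1+\log(\eta/\beta)$. Since $\beta\le\eta$, we have $32\eta\le\omega\le1$ and $L\ge1$. Define
\[
\mu^0=P(\cdot\,|A),\qquad\mu^1=(1-\omega)P(\cdot\,|A)+\omega P(\cdot\,|E).
\]
Then $KL(\mu^0\|P)\le2\eta$ and $KL(\mu^1\|P)\le2\eta+\omega\log(\omega/\beta)$. As $\omega/\beta=32(\eta/\beta)^2$,
\begin{equation}\label{eq:KL01}
KL(\mu^0\|P)+KL(\mu^1\|P)\lesssim\omega L .
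\end{equation}

\textbf{Step 2: the midpoint.} Let $\tau_1,\dots,\tau_n$ be independent with density $\lambda$. For $i=0,1$ define $X^i$ recursively by $X^i_j=T_{m^i_j}(\tau_j)$, where $m^i_j$ is the conditional law under $\mu^i$ of coordinate $j$ given the prefix $X^i_{<j}$. Then $X^i\sim\mu^i$. Let $X=(X^0+X^1)/2$ and let $\mu$ be its law.

Given $\tau_{<j}$, the coordinate $X_j$ is a strictly increasing function of $\tau_j$. So $X_{<j}$ and $\tau_{<j}$ determine each other. By Lemma \ref{lem:geometry}(b), the conditional law $m_j$ of $X_j$ given $X_{<j}$ has a density, and $T_{m_j}=(T_{m^0_j}+T_{m^1_j})/2$. We use the letters $\mu,\mu^0,\mu^1$ also for densities. By \eqref{eq:jac}, almost surely $\mu(X)=\prod_j\lambda(\tau_j)/T_{m_j}'(\tau_j)$, and likewise for $\mu^i(X^i)$. Log-concavity gives $p(X)\ge\sqrt{p(X^0)p(X^1)}$. Hence, almost surely,
\begin{equation}\label{eq:point}
\frac{\mu(X)}{p(X)}\prod_{j=1}^n\frac{T_{m_j}'(\tau_j)}{\sqrt{T_{m_j^0}'(\tau_j)\,T_{m_j^1}'(\tau_j)}}\le\sqrt{\frac{\mu^0(X^0)}{p(X^0)}\cdot\frac{\mu^1(X^1)}{p(X^1)}} .
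\end{equation}
Each factor of the product is at least $1$. Taking logarithms and expectations, and using \eqref{eq:KL01},
\begin{equation}\label{eq:KLmid}
KL(\mu\|P)+\E\sum_jJ(m_j^0,m_j^1)\lesssim\omega L .
\end{equation}

\textbf{Step 3: extrapolation.} Let
\[
Z=\sum_{j=1}^n\Big[D(m_j^0,P_j^{X^0})+D(m_j^1,P_j^{X^1})+D(m_j,P_j^X)+J(m_j^0,m_j^1)\Big].
\]
The conditional laws of $P$ are log-concave. So Lemma \ref{lem:compare}(a), the chain rule, \eqref{eq:KL01} and \eqref{eq:KLmid} give $\E Z\le C_0\omega L$ with $C_0$ absolute. By Lemma \ref{lem:geometry}(a) and (b),
\begin{align*}
D(P_j^{X^1},R_j)&\le4\big[D(P_j^{X^1},m_j^1)+D(m_j^1,m_j^0)+D(m_j^0,P_j^{X^0})+D(P_j^{X^0},R_j)\big],\\
D(m_j^1,m_j^0)&\le9D(m_j^0,m_j)+2J(m_j^0,m_j^1),\\
D(m_j^0,m_j)&\le4\big[D(m_j^0,P_j^{X^0})+D(P_j^{X^0},R_j)+D(R_j,P_j^X)+D(P_j^X,m_j)\big].
\end{align*}
Summing over $j$, we obtain almost surely
\begin{equation}\label{eq:extra}
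G(X^1)\lesssim G(X^0)+G(X)+Z .
\end{equation}

\textbf{Step 4: a good outcome exists.} The event $\{X^1\in E\}$ has probability $\omega$. On this event, \eqref{eq:point} gives $\mu(X)\le\sqrt{2\omega/\beta}\,p(X)$. Therefore
\[
\Pr(X^1\in E,\ X\notin A)\le\mu\big\{x\notin A:\ \mu(x)\le\sqrt{2\omega/\beta}\,p(x)\big\}\le\eta\sqrt{2\omega/\beta}=\omega/4 .
\]
By Markov's inequality, $\Pr(Z>2C_0L)\le\omega/2$. So with probability at least $\omega/4$ we have $X^1\in E$, $X^0\in A$, $X\in A$ and $Z\le2C_0L$ together. For such an outcome \eqref{eq:extra} gives $t'<G(X^1)\lesssim t+L$. Since $t\ge1$, the claim follows.

\textbf{Step 5: iteration.} Let $K=2K_0$ and $\eta_i=2^{1-2^i}P(G>t)$. We may assume $\eta_0>0$. Note that $\eta_{i+1}=2^{-2^i}\eta_i\ge32\eta_i^2$. Suppose that $P(G>K^it)\le\eta_i$ but $P(G>K^{i+1}t)>\eta_{i+1}$. The claim then gives
\[
K^{i+1}t<K_0(K^it+2^i\log2)\le K^{i+1}t,
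\]
a contradiction. This proves \eqref{eq:tail} by induction. Finally,
\[
\E_P(G-t)_+\le\sum_{i\ge0}K^{i+1}t\,\eta_i\lesssim t\,P(G>t)\le\E_P\min\{G,t\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stable}
If $P$ and $Q$ are log-concave and $B(P,Q)\le\varepsilon$, then $\G(P)\le Ce^{C\varepsilon}(\varepsilon+\G(Q))$.
\end{lemma}

\begin{proof}
We may assume $\G(Q)<\infty$.

\textbf{Step 1: nearby distributions.} We show that there is an absolute $h_0\in(0,1]$ such that
\begin{equation}\label{eq:local}
h:=H^2(P,Q)\le h_0\quad\Longrightarrow\quad\G(P)\lesssim\G(Q)+h .
\end{equation}
Let $h\le1$ and let $\mu$ have density proportional to $\sqrt{pq}$. By \eqref{eq:HB} and \eqref{eq:geo}, $KL(\mu\|P)+KL(\mu\|Q)\le2h$. In particular $H^2(\mu,P)$ and $H^2(\mu,Q)$ are at most $2h$. Let
\[
\Gamma(x)=\sum_j\big[D(\mu_j^x,P_j^x)+D(\mu_j^x,Q_j^x)\big].
\]
Then $\E_\mu\Gamma\lesssim h$ by Lemma \ref{lem:compare}(a), and $G_P\le3G_Q+3\Gamma$ holds $\mu$-almost everywhere by Lemma \ref{lem:geometry}(a). Using \eqref{eq:change} twice, for every $t\ge1$,
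\[
\E_P\min\{G_P,t\}\le6\,\E_\mu\min\{G_Q,t\}+6\,\E_\mu\Gamma+4th\le C_1(\G(Q)+th),
\]
where $C_1\ge1$ is absolute. Take $h_0=1/(128C_1)$ and $t=1+128C_1\G(Q)$. Dividing by $t$ gives $P(G_P>t)\le1/64$. By Lemma \ref{lem:tail}, $\G(P)\lesssim\G(Q)+th\lesssim\G(Q)+h$. This proves \eqref{eq:local}, and hence the lemma for $\varepsilon\le h_0/2$.

\textbf{Step 2: a chain from $Q$ to $P$.} Let $\varepsilon>h_0/2$. The function $u_0=\min\{p,q\}$ is log-concave. By the Cauchy-Schwarz inequality, $e^{-2\varepsilon}\le\int u_0\int\max\{p,q\}\le2\int u_0$. For $s>0$ let
\[
u_s(x)=\min\Big\{p(x),\ e^s\sup_zq(z)e^{-|x-z|/s}\Big\},
\]
and let $u_\infty=p$. A log-concave density is bounded, so the supremum is finite and positive. It is log-concave in $x$, being a partial supremum of a jointly log-concave function. Its logarithm is convex, hence continuous, in $1/s$. Thus $u_s$ is log-concave in $x$, and continuous and nondecreasing in $s$. It tends to $p$ as $s\to\infty$. As $s\to0$ it tends to $u_0$ at every continuity point of $q$, hence almost everywhere.

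So $\int u_s$ increases continuously from $\int u_0\ge e^{-2\varepsilon}/2$ to $1$. We can therefore choose $0=s_0<\dots<s_k=\infty$, with $k\lesssim1+\varepsilon$, such that the ratio of consecutive masses is at least $1-h_0/2$. If $u\le u'$ and $\int u\ge(1-h_0/2)\int u'$, the normalized densities have squared Hellinger distance at most $h_0$, because $\int\sqrt{uu'}\ge\int u$.

The same construction joins $u_0$ to $q$. Hence $Q$ and $P$ are joined by a chain of log-concave distributions with $\lesssim1+\varepsilon$ links, and \eqref{eq:local} applies to each link. This gives $1+\G(P)\le Ce^{C\varepsilon}(1+\G(Q))$. Since $\varepsilon>h_0/2$, the lemma follows.
\end{proof}

\noindent\textbf{Main Proof of Theorem \ref{thm:sym}.}
Since $\G(R)=0$, Lemmas \ref{lem:one} and \ref{lem:stable}, together with $xe^x\le e^{2x}-1$, give
\begin{equation}\label{eq:star}
TC(P)+\sum_jH^2(P_j,R_j)\le e^{CB(P,R)}-1
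\end{equation}
for every log-concave $P$ and every log-concave product distribution $R$.

It remains to replace $Q$ by such an $R$. We use the usual mean-field update, which produces log-concave factors (compare \cite{lmy}). Write $p=e^{-V}$. Being convex with $e^{-V}$ integrable, $V$ satisfies $V(x)\ge\delta|x|-b$ for some $\delta>0$ and $b$. Thus $P$ has an exponential moment, and $KL(Q\|P)<\infty$ implies $\E_Q|X|<\infty$. In the identity
\[
KL(Q\|P)=\E_QV+\sum_j\int Q_j\log Q_j
\]
no term is therefore $-\infty$, so every term is finite.

Let $V_1(u)=\E_QV(u,X_2,\dots,X_n)$. This function is convex, at least $\delta|u|-b$, and finite $Q_1$-almost everywhere. Hence $R_1\propto e^{-V_1}$ is a log-concave density. By the identity above, replacing $Q_1$ with $R_1$ lowers $KL(Q\|P)$ by exactly $KL(Q_1\|R_1)$. Repeating this for coordinates $2,\dots,n$, each time with the current product distribution, gives a log-concave product $R$ with
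\[
KL(R\|P)+\sum_jKL(Q_j\|R_j)=KL(Q\|P)\le\varepsilon .
\]
By \eqref{eq:HB}, $B(P,R)\le\varepsilon$ and $\sum_jH^2(Q_j,R_j)\le\varepsilon$. The theorem follows from \eqref{eq:star} and the triangle inequality for $H$.\hfill$\square$

\begin{remark}\label{rem:sharp}
The form of Theorem \ref{thm:sym} cannot be improved.
\begin{enumerate}
\item \textit{The growth is right at both ends.} Let $Q=\N(0,I)$ and $P=\N(0,I+(w-1)vv^\top)$, with $v=n^{-1/2}(1,\dots,1)$ and $w$ as in \eqref{eq:gauss}. Then $KL(Q\|P)=\varepsilon$ and
\[
TC(P)=\tfrac n2\log\big(1+\tfrac{w-1}n\big)-\tfrac12\log w\ \longrightarrow\ \tfrac12(w-1-\log w)\qquad(n\to\infty).
\]
The limit is the supremum found in \cite{zhang}. It is asymptotic to $\varepsilon$ as $\varepsilon\to0$ and to $\frac12e^{1+2\varepsilon}$ as $\varepsilon\to\infty$.
\item \textit{Log-concavity cannot be dropped.} Let $P$ be the mixture of the uniform distributions on $[0,1]^n$ and $[2,3]^n$ with weights $1-\eta$ and $\eta$, and let $Q$ be uniform on $[0,1]^n$. Then $KL(Q\|P)=-\log(1-\eta)$, while $TC(P)$ is $n-1$ times the binary entropy of $\eta$.
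\item \textit{$P^\otimes$ cannot be replaced by $Q$, and the directions cannot be exchanged.} Let $n\ge2$, let $P$ be $\N(0,I)$ conditioned on $\sum_jx_j\le u\sqrt n$, and let $\Phi$ be the normal distribution function. Then $TC(P)\le-\log\Phi(u)$, which is small for large $u$. If $Q$ is a product with $KL(Q\|P)<\infty$, the right endpoints $b_j$ of its factors satisfy $\sum_jb_j\le u\sqrt n$. Hence $KL(P\|Q)=\infty$. Also, by concavity of $\log\Phi$,
\[
KL(Q\|P)\ge\log\Phi(u)-\sum_j\log\Phi(b_j)\ge\log\Phi(u)-n\log\Phi(u/\sqrt n),
\]
which grows like $n\log2$.
\end{enumerate}
\end{remark}

\subsection{Lower Bounds of Reverse KL Divergence and Hellinger Distance}

Pinsker's inequality says that a small KL divergence makes two distributions hard to distinguish. The next theorem is a converse for total correlation.

\begin{theorem}\label{thm:pinsker}
There is an absolute constant $C$ such that the following holds for every log-concave $P$ on $\R^n$ with $TC(P)\ge M\ge0$.
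\begin{enumerate}[(a)]
\item $KL(Q\|P)\ge\frac1C\log(1+M)$ for every product distribution $Q$.
\item $\int\min\{p,r\}\le\int\sqrt{pr}\le(1+M)^{-1/C}$ for every log-concave product density $r$.
\item $H^2(P,Q)\ge\frac1C\min\{1,M\}$ for every product distribution $Q$.
\end{enumerate}
In particular,
\[
\frac1C\min\{1,TC(P)\}\le\inf_{Q\ \mathrm{product}}H^2(P,Q)\le H^2(P,P^\otimes)\le\min\{2,TC(P)\}.
\]
\end{theorem}

\begin{proof}
Part (a) restates Theorem \ref{thm:sym}, and part (b) restates \eqref{eq:star}. For (c), we may assume $h=H^2(P,Q)\le1/9$. Let $\mu$ have density proportional to $\sqrt{pq}$. By \eqref{eq:HB}, \eqref{eq:geo} and the chain rule, there is a point $x$ with
\[
\sum_j\big[KL(\mu_j^x\|P_j^x)+KL(\mu_j^x\|Q_j)\big]\le2h .
\]
For this fixed $x$, the product $R=\bigotimes_jP_j^x$ is log-concave, and $H^2(R,Q)\le\sum_jH^2(P_j^x,Q_j)\le4h$. So $H^2(P,R)\le9h\le1$, and $B(P,R)\le9h$. By \eqref{eq:star}, $M\le e^{9Ch}-1\lesssim h$. The last display of the theorem follows from (c) and \eqref{eq:HB}.
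\end{proof}

\begin{remark}
Since $H^2$ is at most twice the total variation distance, part (c) also gives $\min\{1,TC(P)\}\lesssim d_{TV}(P,Q)$ for every product distribution $Q$.
\end{remark}

\section{Relaxed Triangle Inequality}\label{sec:triangle}

Lemma \ref{lem:stable} does not require either distribution to be a product. It therefore gives an inequality for three distributions.

\begin{theorem}\label{thm:triangle}
There is an absolute constant $C$ with the following property. Let $P$ and $Q$ be log-concave distributions on $\R^n$, and let $R$ be a product distribution with $KL(Q\|R)\le\varepsilon_2$.
\begin{enumerate}[(a)]
\item If $B(P,Q)\le\varepsilon_1$, in particular if $KL(P\|Q)\le\varepsilon_1$ or $KL(Q\|P)\le\varepsilon_1$, then
\[
KL(P\|P^\otimes)\le Ce^{C\varepsilon_1}(\varepsilon_1+\varepsilon_2).
\]
\item If $KL(P\|Q)\le\varepsilon_1$, then
\[
KL(P\|P^\otimes)\le C(1+\varepsilon_1)^C(\varepsilon_1+\varepsilon_2).
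\]
\end{enumerate}
If $R$ is log-concave, the same bounds hold for $\sum_jH^2(P_j,R_j)$.
\end{theorem}

\begin{proof}
If $R$ is not log-concave, replace it by $Q^\otimes$. This distribution is log-concave, and $KL(Q\|Q^\otimes)\le\varepsilon_2$. By \eqref{eq:GleKL} we have $\G(Q)\lesssim\varepsilon_2$, and by \eqref{eq:TCleG} it is enough to bound $\G(P)$. Part (a) is now Lemma \ref{lem:stable}. It also gives (b) when $\varepsilon_1\le1$.

For (b) with $\varepsilon_1>1$, let $t_0=1+64\G(Q)$, and let $i$ be the least integer with $2^i\ge400\varepsilon_1$. Then $K^i\le(800\varepsilon_1)^{\log_2K}$. By Markov's inequality and Lemma \ref{lem:tail}, the event $E=\{G_Q>K^it_0\}$ has $Q(E)\le2^{-2^i}$. The data processing inequality gives $P(E)\log(1/Q(E))\le\varepsilon_1+\log2$, so $P(E)\le1/128$.

Let $\Gamma(x)=\sum_jD(P_j^x,Q_j^x)$. By Lemma \ref{lem:compare}(a), $\E_P\Gamma\le C_2\varepsilon_1$ with $C_2$ absolute. Also $G_P\le2G_Q+2\Gamma$ holds $P$-almost everywhere. Hence $P(G_P>t)\le1/64$ for $t=2K^it_0+256C_2\varepsilon_1$. Lemma \ref{lem:tail}, applied now to $P$, gives
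\[
\G(P)\lesssim t\lesssim(1+\varepsilon_1)^C(\varepsilon_1+\varepsilon_2).\qedhere
\]
\end{proof}

A standard Gaussian is a product distribution in every orthonormal basis. Using this freedom, we can keep the third distribution itself in the conclusion when it is Gaussian.

\begin{theorem}\label{thm:gaussian}
Let $P$ and $Q$ be log-concave, and let $\N$ be any nondegenerate Gaussian with $KL(Q\|\N)\le\varepsilon_2$. Then both parts of Theorem \ref{thm:triangle} hold with $KL(P\|\N)$ in place of $KL(P\|P^\otimes)$, for a larger absolute constant.
\end{theorem}

\begin{proof}
After an affine map, $\N=\N(0,I)$. Let $X^{(1)}\sim P$ and $X^{(2)},\dots,X^{(m)}\sim\N$ be independent. Let $O$ be an $m\times m$ orthogonal matrix whose first column has all entries $m^{-1/2}$. Let $P'$ be the law on $\R^{nm}$ of $\big(\sum_lO_{kl}X^{(l)}\big)_{k\le m}$. Define $Q'$ from $Q$ in the same way, and let $R'$ be the standard Gaussian on $\R^{nm}$. Then $P'$ and $Q'$ are log-concave. The divergences among $P',Q',R'$ equal those among $P,Q,\N$. So Theorem \ref{thm:triangle} bounds $TC(P')$ and $\sum_iH^2(P'_i,R'_i)$ uniformly in $m$.

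Let $b_j$ and $\sigma_j^2$ be the mean and variance of $P_j$. For each $j$, there are $m$ coordinates of $P'$ with the law $a_{j,m}$ of $m^{-1/2}X^{(1)}_j+(1-1/m)^{1/2}\xi$, where $\xi$ is an independent standard normal variable. Write $\mathsf h$ for differential entropy. The low signal-to-noise expansion \cite[Lemma 1]{gsv} states that $\mathsf h(\xi+\sqrt s\,U)=\mathsf h(\xi)+\frac s2\mathrm{Var}(U)+o(s)$ as $s\to0$, for any $U$ of finite variance independent of $\xi$. It gives
\[
\mathsf h(a_{j,m})=\mathsf h(\xi)+\frac{\sigma_j^2-1}{2m}+o(1/m).
\]
Since $\mathsf h(P')=\mathsf h(P)+n(m-1)\mathsf h(\xi)$,
\[
\lim_{m\to\infty}TC(P')=n\,\mathsf h(\xi)+\tfrac12\sum_j(\sigma_j^2-1)-\mathsf h(P)=KL(P\|\N)-\tfrac12\sum_jb_j^2 .
\]
Let $\gamma$ be the standard normal density. By the Cauchy-Schwarz inequality,
\[
\frac{b_j^2}m=\Big(\int x\,(a_{j,m}-\gamma)\Big)^2\le2H^2(a_{j,m},\gamma)\int x^2(a_{j,m}+\gamma)=(4+o(1))H^2(a_{j,m},\gamma).
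\]
Hence $\sum_jb_j^2\le4\liminf_m\sum_iH^2(P_i',R_i')$. Adding the two estimates proves the theorem.
\end{proof}

\begin{remark}
Taking $Q=\N$ in Theorem \ref{thm:gaussian}(a) gives the approximate symmetry of \cite{zhang}, and part (b) gives its relaxed triangle inequality. In both cases the bound has the right order for small divergences. For three Gaussians the bounds of \cite{zhang,xiao} are of course sharper.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Anomaly Detection with Flow-based Model}

A flow-based model consists of a diffeomorphism $F$ from the data space to a latent space and a prior $R$. It generates $F^{-1}(Z)$ with $Z\sim R$. Zhang \textit{et al.} \cite{zhang} observe that representations of OOD data have large total correlation, and argue that the model is therefore unlikely to generate such data. The second example in Remark \ref{rem:sharp} shows that this inference needs a hypothesis on the representations. Log-concavity suffices.

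\begin{corollary}
Let the prior $R$ be a log-concave product distribution. Let $X$ be an OOD input such that $F(X)$ has a log-concave law with total correlation at least $M$. Then there is a set $A$ in the data space with
\[
\Pr(X\notin A)+\Pr(F^{-1}(Z)\in A)\le(1+M)^{-1/C}.
\]
\end{corollary}

\begin{proof}
Let $p$ and $r$ be the densities of $F(X)$ and $Z$, and let $A=F^{-1}(\{p>r\})$. The left side equals $\int\min\{p,r\}$. Apply Theorem \ref{thm:pinsker}(b).
\end{proof}

This covers Gaussian, logistic, Laplace and uniform priors in any latent dimension.

\subsection{Mean-Field Variational Inference}

For a posterior $P$ and a product distribution $Q$, the number $\varepsilon=KL(Q\|P)$ is the gap between the log-evidence and the evidence lower bound \cite{blei}. A standard objection to this objective is that $Q$ can ignore part of the posterior at little cost. For log-concave posteriors, Theorem \ref{thm:sym} limits what can be hidden in the ignored part. The total dependence in $P$ is at most $e^{C\varepsilon}-1$ nats, and
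\[
\frac1n\sum_{j=1}^nH^2(P_j,Q_j)\le\frac{e^{C\varepsilon}-1}n .
\]
Data processing alone bounds this average only by $\varepsilon$. Thus a bounded gap makes almost all marginals asymptotically exact in total variation as $n$ grows. The distribution $Q$ need not be optimal, and no condition number enters.

\subsection{A Dichotomy in Infinite Dimension}

H\'ajek \cite{hajek} proved that two Gaussian measures are either mutually singular or at finite KL divergence. Bounds that are independent of the dimension give statements of this type.

\begin{corollary}
Let $P$ be a probability measure on $\R^{\mathbb N}$ whose finite-dimensional marginals have log-concave densities. Then either $KL(P\|P^\otimes)<\infty$, or $P$ is singular to every product of log-concave densities, including $P^\otimes$. Moreover, if two such measures are not mutually singular and one has finite total correlation, then so does the other.
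\end{corollary}

\begin{proof}
Let $P$ and $Q$ be two such measures that are not mutually singular, so that $B(P,Q)<\infty$. Projection onto the first $n$ coordinates increases neither $B$ nor the total correlation. If $TC(Q)<\infty$, Theorem \ref{thm:triangle}(a) bounds the total correlations of the projections of $P$ uniformly in $n$. Their supremum is $KL(P\|P^\otimes)$. This proves the second statement. The first is the case in which $Q$ is a product.
\end{proof}

\section{Related Work}\label{sec:related}

The questions studied here come from Zhang \textit{et al.} \cite{zhang}. Their triangle inequality was made sharp by Xiao \textit{et al.} \cite{xiao}. Pan \textit{et al.} \cite{pan} allow one of the three distributions to be arbitrary and keep the other two Gaussian. Their bound depends on the dimension, on moments of the arbitrary distribution and on the Gaussian parameters.

General reverse Pinsker inequalities need a bounded likelihood ratio or a moment condition on it \cite{wongshen,sason}. The closest earlier result for log-concave distributions that we know is due to Meckes and Meckes \cite{meckes}. For isotropic log-concave $P$ and $\delta=d_{TV}(P,\N(0,I))$, they bound $KL(P\|\N(0,I))$ by a constant times $\delta\max\{\log^2(n/\delta),n\log(n+1)\}$. Theorems \ref{thm:pinsker} and \ref{thm:gaussian} have no factor depending on $n$ and no logarithm.

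Lacker, Mukherjee and Yeung \cite{lmy} bound the optimal mean-field gap of a smooth, strongly log-concave distribution by mixed second derivatives of its potential. They deduce Wasserstein bounds for marginals, with constants that depend on the strong convexity. Any such bound on the gap can be inserted into Theorem \ref{thm:sym}. Total correlation of log-concave distributions also appears in the work of Bobkov and Madiman \cite{bm} on the slicing problem, and in that of Arnese and Lacker \cite{al} on approximate independence of typical marginals. Our proofs use no isoperimetric input in high dimension. In particular, they do not use the recent proof of the Kannan-Lov\'asz-Simonovits conjecture \cite{bkl}.

Several ingredients are borrowed. Sums of conditional Hellinger distances are the classical tool for absolute continuity, from Kakutani \cite{kakutani} to Kabanov, Liptser and Shiryaev \cite{kls}, and $G_P$ is a variant of them. Inequality \eqref{eq:point} is the computation in the transport proof of the Pr\'ekopa-Leindler inequality, which goes back to Knothe \cite{knothe}. Deducing tail decay from a typical intermediate point is the idea of Borell's lemma \cite{borell}. Expression \eqref{eq:formula} is the KL divergence between two Cauchy distributions \cite{chyzak}, whose square root is known to be a metric \cite{no}. We have not seen the divergence $D$, Lemma \ref{lem:one} or Lemma \ref{lem:tail} elsewhere.

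\section{Conclusion}\label{sec:conclusion}

We have shown that dimension-free control of KL divergence does not require a Gaussian closed form. For every log-concave distribution, the forward divergence to the product distributions is controlled by the reverse divergence, is equivalent to the squared Hellinger distance when it is small, and satisfies a relaxed triangle inequality.

Two questions remain open. The first is the best constant in Theorem \ref{thm:sym}, for which Gaussians give the lower bound $C\ge2$. The second is whether the theorems hold for products of blocks of arbitrary dimension. Our proof uses that the factors are one-dimensional, and it does not settle this case.

\appendices

\section{Proof of Lemma \ref{lem:geometry}}\label{app:geometry}

\begin{proof}
(a) The derivative $\psi'(t)=\tanh(t/2)$ is concave on $[0,\infty)$ and vanishes at $0$. So $\psi(t)/t^2$ is nonincreasing, and the increasing function $\sqrt\psi$ is subadditive. Thus $\sqrt{\psi\circ d}$ is a metric, and Minkowski's inequality in $L^2(\lambda)$ gives the assertion.

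(b) The map $T=(T_a+T_b)/2$ is strictly increasing, and $T'>0$ almost everywhere. For every open set $O$, the integral of $T'$ over $T^{-1}(O)$ is at most the Lebesgue measure of $O$. So preimages of null sets are null. Hence the image of $\lambda$ under $T$ has a density $m$, and $T_m=T$.

Fix $\tau$ and write $z_a=(u_0,s_0)$, $z_b=(u_1,s_1)$ and $z_m=(u,s)=(z_a+z_b)/2$. Put $v=(u_1-u_0)^2/(s_0+s_1)^2$. By \eqref{eq:formula},
\[
\psi(d(z_a,z_b))=2\log\frac s{\sqrt{s_0s_1}}+\log(1+v),\qquad\psi(d(z_a,z_m))\ge\log\Big(1+\frac{(u-u_0)^2}{(s+s_0)^2}\Big)\ge\log\Big(1+\frac v9\Big).
\]
Now use $\log(1+v)\le9\log(1+v/9)$ and integrate. We have $J\ge0$ because $s\ge\sqrt{s_0s_1}$.

(c) By Proposition \ref{prop:prekopa}, $F_a$ and $1-F_a$ are log-concave. This gives the two monotonicity statements. They imply $a(x)\ge a(x')F_a(x)$ for $x'\ge x$, and $a(x)\ge a(x')(1-F_a(x))$ for $x'\le x$. Take the supremum over $x'$.

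(d) The density $a$ is positive and continuous on the interior of its support. So $T_a$ is a $C^1$ diffeomorphism from $\R$ onto that interior, and \eqref{eq:jac} holds for every $\tau$. For $\tau\le0$ we have $\lambda=\Lambda=F_a\circ T_a$, hence
\[
T_a'=\frac{F_a}a\circ T_a=\frac\Lambda{1-\Lambda}\cdot\Big(\frac{1-F_a}a\circ T_a\Big).
\]
By (c), the first expression is nondecreasing and the last factor is nonincreasing. The derivative of $\log\frac\Lambda{1-\Lambda}$ is $1/(1-\Lambda)\le2$ for $\tau\le0$. So $\log T_a'$ is $2$-Lipschitz on $(-\infty,0]$, and by reflection on $\R$. The hyperbolic speed of $z_a$ is $\sqrt{1+((\log T_a')')^2}\le\sqrt5<3$. Finally, $T_a'(0)=1/(2a(T_a(0)))$, and $a(T_a(0))\ge\|a\|_\infty/2$ by (c).
\end{proof}

\section{Proof of Lemma \ref{lem:compare}}\label{app:compare}

\begin{proof}
(a) Assume $KL(m\|a)<\infty$. Let $\nu$ be the image of $m$ under $T_a^{-1}$, and let $\sigma=T_\nu$. Then $KL(\nu\|\lambda)=KL(m\|a)$ and $T_m=T_a\circ\sigma$. So $z_m=(T_a(\sigma),T_a'(\sigma)\sigma')$ almost everywhere. By \eqref{eq:hyp} and Lemma \ref{lem:geometry}(d),
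\[
d(z_m(\tau),z_a(\tau))\le|\log\sigma'(\tau)|+3|\sigma(\tau)-\tau| .
\]
Let $L(\tau)=\log\frac\nu\lambda(\sigma(\tau))$. By \eqref{eq:jac}, $\log\sigma'=|\sigma|-|\tau|-L$. Hence $d(z_m,z_a)\le|L|+4|\sigma-\tau|$, and
\[
D(m,a)\lesssim\int\min\{|L|,L^2\}\lambda+\int\min\{|\sigma-\tau|,|\sigma-\tau|^2\}\lambda .
\]
The second integral is $\lesssim KL(\nu\|\lambda)$ by Proposition \ref{prop:talagrand}. For the first, use $\min\{|L|,L^2\}\le e\,(e^{-L}-1+L)$, together with $\int e^{-L}\lambda\le1$ and $\int L\lambda=KL(\nu\|\lambda)$.

(b) Fix $\tau$, put $t=d(z_a(\tau),z_b(\tau))$, and suppose $t\le1/10$. By \eqref{eq:hyp}, $|T_b(\tau)-T_a(\tau)|\le1.1\,t\,T_a'(\tau)$. By Lemma \ref{lem:geometry}(d),
\[
|T_a(\tau\pm2t)-T_a(\tau)|\ge2te^{-4t}T_a'(\tau)\ge1.3\,t\,T_a'(\tau).
\]
So $x=T_b(\tau)$ equals $T_a(\tau')$ for some $\tau'$ with $|\tau'-\tau|\le2t$. By \eqref{eq:jac},
\[
\Big|\log\frac{b(x)}{a(x)}\Big|=\Big|\log\Big(\frac{\lambda(\tau)}{\lambda(\tau')}\cdot\frac{T_a'(\tau')}{T_a'(\tau)}\cdot\frac{T_a'(\tau)}{T_b'(\tau)}\Big)\Big|\le2t+4t+t=7t .
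\]
On $\{b>a\}$ we have $(\sqrt b-\sqrt a)^2\le b\min\{1,\frac14\log^2(b/a)\}$. Substitute $x=T_b(\tau)$, and use the bound $1$ when $t>1/10$. This gives
\[
\int_{\{b>a\}}(\sqrt b-\sqrt a)^2\le100\int\min\{1,d(z_a,z_b)^2\}\lambda\lesssim D(a,b).
\]
The integral over $\{a>b\}$ is bounded by exchanging $a$ and $b$.

(c) Let $\Delta=\E D(r,a)$, which we may assume finite, and let $s=T_a'(0)$. For every $\tau$, Lemma \ref{lem:geometry}(d) gives
\[
d(z_r(0),z_a(0))\le d(z_r(\tau),z_a(\tau))+6|\tau|\le\psi\big(d(z_r(\tau),z_a(\tau))\big)+2+6|\tau| .
\]
Integrating against $\lambda$ yields $d(z_r(0),z_a(0))\le D(r,a)+8$. By \eqref{eq:hyp} and Lemma \ref{lem:geometry}(d),
\[
\|r\|_\infty\le1/T_r'(0)\le e^{D(r,a)+8}/s .
\]
With probability at least $1/2$ we have $D(r,a)\le2\Delta$. In that case $d(z_r(\tau),z_a(0))\le2\Delta+11$ for $|\tau|\le1$. By \eqref{eq:hyp}, $r$ then gives mass at least $1-1/e>1/2$ to the interval with center $T_a(0)$ and radius $se^{2\Delta+11}$. So $f$ gives this interval mass at least $1/4$, and $\|f\|_\infty\ge e^{-2\Delta-11}/(8s)$. Therefore
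\[
\log\frac{\|r\|_\infty}{\|f\|_\infty}\le D(r,a)+2\Delta+23 .
\]
Subtract $23$, take the positive part, and take expectations.
\end{proof}

\end{document}
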